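# How Often Must Agents Stop When Others Break Down?

Claude

*Autonomous unpublished manuscript*

## Abstract

In Multiagent Path Finding with Malfunctioning Agents, a schedule of makespan $\ell$ for $n$ agents is repaired online, by delaying agents, while an adversary causes $k$ one-turn malfunctions. Makespan $\ell+k$ is known to be achievable, but it can require stopping the whole fleet after every malfunction. We ask how many stops are needed when $b\ge1$ further turns are allowed. For deterministic protocols, we prove that the worst-case total is

$$\Theta\Big(n+(c-1)k+n\log N\,\Big(\frac kb+\log\log N\cdot\log\big(1+\frac kb\big)\Big)\Big).$$

Here $N=\min\{n,b\}+4$, and $c$ bounds the size of the strongly connected components of the relation "visits some vertex before" on the agents. Every schedule made of simple paths in a tree has $c=1$. For $c=1$ and $k=n$, granting $b=n$ spare turns lowers the worst case from $\Theta(n^2)$ stops to $\Theta(n\log n\log\log n)$. The upper bound comes from a polynomial-time protocol run by a central dispatcher. The lower bound holds on paths, against protocols with full information and unlimited computing power.

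## 1 Introduction

A solution to Multiagent Path Finding (MAPF) tells every agent where to be in every turn, so one late agent can invalidate it. Fioravantes, Knop, Melissinos and Opler [8] model this by an adversary who may, $k$ times, freeze an agent for one turn. The other agents respond by inserting delays into their own timetables. Their Check Counter Before Moving protocol finishes a schedule of length $\ell$ by turn $\ell+k$, which is optimal in the worst case.

The makespan does not distinguish one pause of a hundred turns from a hundred pauses of one turn. For a vehicle the difference is large, since every pause means braking, accelerating and revising a timetable. Consider a convoy in a single lane whose leader stalls $k$ times. To finish by turn $\ell+k$, all the followers must stop all $k$ times (Example 1).

A little spare time allows something better. An agent that has to stop can wait longer than necessary, and the gap that opens in front of it absorbs later malfunctions. However, each gap also delays everyone behind it, an agent can never make up lost time, and the adversary sees where the gaps are. This leads to our question:

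> If the agents may finish by turn $\ell+k+b$, how many times must they stop?

### 1.1 Our Results

We answer the question up to a constant factor for deterministic protocols that repair the schedule by delays only. Say that an agent *precedes* another if it is scheduled to visit some vertex earlier than the other does. Consider schedules in which the strongly connected components of this relation have at most $c$ agents. For integers $n\ge2$, $1\le c\le n$ and $k,b\ge1$, put $N=\min\{n,b\}+4$ and

$$\Phi=n+(c-1)k+\frac{nk}{b}\log N+n\log N\cdot\log\log N\cdot\log\Big(1+\frac kb\Big).$$

All logarithms written $\log$ are binary.

We first show that some such schedule on a path forces $\Omega(\Phi)$ stops (Theorem 1). We then give the Pause Ahead of Time protocol, which makes $O(\Phi)$ stops on every such schedule in every graph (Theorem 3). It runs in polynomial time and need not know $k$. Unlike the protocols of [8], it relies on a dispatcher, who learns of each malfunction and contacts the agents whose timetables change. Its core is a data structure for raising a monotone function with few changes (Theorem 2).

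The saving is largest for $c=1$, which covers all schedules of simple paths in trees (Theorem 4). For example, let $c=1$, $k=n$ and $b=\lceil\varepsilon k\rceil$ for a fixed $\varepsilon>0$. The optimal worst-case number of stops per agent, averaged over the agents, is then $\Theta(\log n\log\log n)$. With $b=0$ it is $\Theta(n)$.

### 1.2 Related Work

The closest work is [8], whose model we use. Earlier policies for executing delayed schedules include those of Čáp, Gregoire and Frazzoli [5] and of Ma, Kumar and Koenig [14]. They preserve the planned passing order and hold an agent back only when that order requires it. In a convoy, they therefore pass repeated stalls of the leader on to all followers.

Atzmon et al. [1] plan in advance for a bounded number of delays. Kottinger et al. [12] show that minimizing the total number of inserted waiting turns after a known delay is APX-hard. More recent work uses buffer times to replan a delayed agent [10], or isolates an anomaly so that the rest of a fleet keeps moving [15]. Planning for limited recovery is also studied for railway timetables [13]. We know of no earlier worst-case trade-off between makespan and number of stops.

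Our methods are related to *list labeling*, where $n$ items arrive online and must be kept in sorted order in an array of size $(1+\Theta(1))n$. Its deterministic cost is $\Theta(\log^2n)$ moves per insertion, by Itai, Konheim and Rodeh [11] and Bulánek, Koucký and Saks [4]. Randomization gives nearly logarithmic cost against an oblivious adversary [3]. The delays in a convoy also form a sorted list of labels, but there are two differences. Our labels can only increase, and a malfunction moves a gap forward instead of consuming it.

We borrow three ideas from that area: spreading a density budget over logarithmically many scales [11], reducing to lazy algorithms [4], and attacking a nested sequence of crowded intervals [4, 7]. Refreshing distant information less often than nearby information, as our data structure does, is familiar from the tracking scheme of Awerbuch and Peleg [2].

## 2 Preliminaries

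Let $G=(V,E)$ be a graph and $A$ a set of $n$ agents. A *feasible schedule* of length $\ell$ is a sequence $\sigma=s_0,\dots,s_\ell$ of injective maps $A\to V$. Between consecutive maps, each agent stays put or crosses an edge, and no two agents swap positions. The transition from $s_{\tau-1}(a)$ to $s_\tau(a)$ is *step $\tau$* of agent $a$.

The schedule is executed in turns, as in [8]. At the start of a turn, the adversary announces which agents *malfunction*. These agents are *delayed*: they stay where they are and postpone all remaining steps by one turn. This is the delay-1 operation of [8]. The protocol may delay any further agents. Every other unfinished agent performs its next step.

A *$(k,b)$-protocol* for $\sigma$ is a deterministic rule for choosing these delays, given $\sigma$ and everything announced so far. Whenever there are at most $k$ malfunctions in total, it must avoid collisions and swaps, and all scheduled moves must be completed by turn $\ell+k+b$.

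A *stop* of an agent is a maximal run of consecutive turns in which it is delayed and whose first turn is not a malfunction of that agent. Thus we count the interruptions that the protocol initiates, summed over all agents. Counting those initiated by the adversary would add at most $k$.

The *precedence digraph* of $\sigma$ has vertex set $A$. It has an arc from $a$ to $a'\ne a$ whenever $s_\tau(a)=s_{\tau'}(a')$ for some $\tau<\tau'$. Its strongly connected components are the *components* of $\sigma$.

## 3 Unavoidable Stops

Our lower bound uses two schedules on paths, both of length $\ell=n(k+b)+k+2$.

**Example 1 (The convoy).** On the path with vertices $1,\dots,n+\ell$, let $s_\tau(a_j)=n+1-j+\tau$. All components are singletons. Let $x_j$ be the number of turns in which $a_j$ has been delayed so far. During the first $\ell$ turns, avoiding collisions requires $x_1\le\dots\le x_n$.

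Fix a $(k,b)$-protocol, and call a turn *quiet* if nobody is delayed in it. Each agent is delayed at most $k+b$ times, so at most $n(k+b)$ turns are not quiet. The adversary can therefore place each of its $k$ malfunctions just after the first quiet turn that follows the previous one (or the start). One more quiet turn still occurs before turn $\ell$.

At the quiet turn after $t$ malfunctions we have $x_n\le t+b$. Otherwise the adversary could spend the remaining $k-t$ malfunctions on $a_n$ and make it miss the deadline.

In particular, let $b=0$ and let all malfunctions hit $a_1$. At these quiet turns $t\le x_1\le x_n\le t$. Hence every protocol that guarantees makespan $\ell+k$ makes at least $(n-1)k$ stops.

**Example 2 (The shuttle).** On the path $1,\dots,n+1$, let $s_\tau(a_j)=j+(\tau\bmod2)$ for $j\le c$. Each agent $a_j$ with $j>c$ is parked at $j+1$ and can be ignored. All components have at most $c$ agents.

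In a turn in which $a_1,\dots,a_c$ all move, they move in the same direction, since two neighbors moving in opposite directions would share their first or their last vertex. Their next steps all go the other way. If the agent that now leads malfunctions, the other $c-1$ must stop. As in Example 1, the adversary can do this $k$ times. It thus forces $(c-1)k$ stops for any $b$.

Spare time does help the convoy, and the next theorem limits by how much.

**Theorem 1.** *Let $n\ge2$, $1\le c\le n$ and $k,b\ge1$. There is a feasible schedule for $n$ agents on a path, with components of size at most $c$, on which every $(k,b)$-protocol can be forced to make $\Omega(\Phi)$ stops.*

*Proof.* Example 2 gives the term $(c-1)k$. It suffices to obtain the other three terms on the convoy and take the worse of the two schedules.

**Sketch.** View $j\mapsto x_j$ as a profile. The adversary keeps raising one point behind which the profile is not steep. An agent $g$ places further back then stops at a rate proportional to $1/g$, which gives a factor $\log N$.

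For the factor $\log\log N$, the adversary also starts a recursive attack on any stretch that has become too flat. The flatness threshold is linear in the logarithm of the length of the stretch. So, outside these recursive attacks, the slope at $d$ scales below the current one is confined to a range of width proportional to $d$. This produces a second harmonic sum, over $d$.

**The game.** Let the adversary act as in Example 1, and let $x^t$ be the vector of delays at the quiet turn after $t$ malfunctions. In *round* $t$ the adversary *pushes* an index $i_t$, meaning that $a_{i_t}$ malfunctions. We have

$$0\le x^t_1\le\dots\le x^t_n\le t+b,\qquad x^t\ge x^{t-1},\qquad x^t_{i_t}\ge x^{t-1}_{i_t}+1. \tag{1}$$

Each change of a coordinate other than $i_t$ in round $t$ accounts for a separate stop.

We pass to lazy vectors, starting from $\hat x^0=x^0$. In round $t$, let $e\ge i_t$ be the least index such that $e=n$ or $x^t_e\le\hat x^{t-1}_{e+1}$. Copy coordinates $i_t,\dots,e$ from $x^t$ and leave the others unchanged. Then $\hat x^t\le x^t$, and the lazy vectors also satisfy (1).

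For $i_t<j\le e$ we have $\hat x^{t-1}_j<x^t_{j-1}\le x^t_j$. So coordinate $j$ of $x$ has changed since it was last copied, and it has not been pushed since then. Call $e-i_t$ the *length* of the round. It follows that the total length of the rounds is at most the number of stops. The adversary can compute the lazy vectors, so from now on we use only them and drop the hats.

**Claim 1.** *The adversary can force total length $\Omega(\frac{nk}b\log N)-n$.*

*Proof of the claim.* Put $\lambda=4b/n$ and $i_0=1$. In round $t$, push an index $i_t$ that maximizes $x^{t-1}_j-\lambda j$ over $j\ge i_{t-1}$, and let $M_t$ be this maximum. Then $M_1\ge-\lambda$ and $M_{t+1}\ge M_t+1$. By (1), $t-1-\lambda\le t-1+b-\lambda i_t$. So $i_t\le1+n/4$, and at least $\lfloor n/2\rfloor$ indices exceed $i_t$.

Fix $j$. The rounds with $i_t<j$ form an initial segment. Split it into blocks by cutting after every round that changes $x_j$. In a block $u,\dots,v$ we have $x_j^{u-1}=x_j^{v-1}$, and therefore

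$$v-u\le M_v-M_u\le(x_j^{v-1}-\lambda i_v)-(x_j^{u-1}-\lambda j)\le\lambda(j-i_t)$$

for every $t$ in the block. Hence the terms $1/(1+\lambda(j-i_t))$ sum to at most $1$ over a block. Over all $j$ there are at most $C+n$ blocks, where $C$ is the total length. Thus

$$C+n\ge k\sum_{g=1}^{\lfloor n/2\rfloor}\frac1{1+\lambda g}.$$

If $b\ge n$, each term is at least $n/(5bg)$. If $10\le b<n$, comparison with an integral bounds the sum below by $\lambda^{-1}\ln\frac{1+2b}5$. If $b<10$, each term is at least $1/19$. In all cases the sum is $\Omega(\frac nb\log N)$. ◇

**The recursive attack.** We next describe a phase of $\kappa$ rounds, starting from any vector, during which all coordinates are known to stay at most $X$. Assume that $\min\{n,X\}$ exceeds a large absolute constant, and put

$$L=\Big\lfloor\tfrac13\log\min\{n,X\}\Big\rfloor,\qquad\Delta=\lceil\log(4L)\rceil.$$

Let $g_L$ be the largest power of two not exceeding $n/4$. Put $g_r=2^{r-L}g_L$ for $-L\le r\le L$, and $\gamma=2X/(Lg_L)$. Since $8^L\le\min\{n,X\}$, every $g_r$ is an integer and $\gamma g_r\ge1$.

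An index $p$ is *$r$-flat* if the current vector satisfies

$$x_j-x_p<\gamma(r-1)(j-p)\qquad\text{for all }j\in[p+g_r,\,p+2g_r].$$

As $x$ is sorted, this is possible only for $r\ge2$.

The procedure $\mathrm{Attack}(m,o)$ is called only when $o$ is $m$-flat. The *size* of the call is $g_m$. It sets its own pointer $p$ to $o$ and repeats the following.

1. Move $p$ to an index maximizing $x_j-\gamma mj$ over $j\in[p,\,o+2g_m]$.
2. If $p>o+\frac32g_m$, return.
3. If $p$ is $r$-flat for some $r\le m-\Delta$, call $\mathrm{Attack}(r,p)$. Otherwise push $p$.

An execution of line 3 is an *action* of the call, and it is either a *subcall* or a *direct push*. By induction, all pushes made during the call lie in $[o,o+2g_m]$. Moreover, each lies at most $2g_{m-\Delta}\le g_m/(2L)$ beyond the current pointer. The value $x_p-\gamma mp$ never decreases, and each direct push increases it by at least $1$.

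The adversary runs $\mathrm{Attack}(L,1)$ and abandons it after $\kappa$ rounds. Index $1$ is $L$-flat because $\gamma(L-1)g_L>X$. This outermost call never returns, because its pointer satisfies $\gamma L(p-1)\le X$, that is, $p\le1+g_L/2$.

Let $C$ be the total length of the rounds of the phase, and $Z$ the total size of its calls.

**Claim 2.** *No call returns without playing a round, and $Z\le6C+n$.*

*Proof of the claim.* Consider a call $\mathrm{Attack}(m,o)$ that returns, and let $M$ be the value of $x_o-\gamma mo$ when it starts. At any moment, let $\varphi$ be the least index $\ge o+g_m$ such that no coordinate with index $\ge\varphi$ has changed during the call.

Suppose that $\varphi\le o+2g_m$. Since $o$ was $m$-flat, all $j\in[\varphi,o+2g_m]$ satisfy $x_j-\gamma mj<M-\gamma g_m$. Hence $p<\varphi$, and

$$M\le x_p-\gamma mp\le x_\varphi-\gamma mp<M-\gamma g_m+\gamma m(\varphi-p).$$

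So $\varphi-p>g_m/L$. A round that now advances $\varphi$ must therefore have length at least $g_m/(2L)$, and it advances $\varphi$ by at most its length.

Initially $\varphi=o+g_m$, and on return $\varphi>o+\frac32g_m$. Thus the call contains rounds of length at least $g_m/(2L)$ whose lengths sum to at least $g_m/2$. Let each of them pay the call the minimum of $g_m$ and its own length. The call receives at least $g_m/2$.

A round of length $d$ pays only calls that contain it and have size at most $2Ld$. The sizes of nested calls differ by a factor of at least $4L$. So at most one of these calls has size above $d$, and the others have total size at most $2d$. The round pays at most $3d$, and hence the calls that return have total size at most $6C$. The calls still running at the end have total size at most $2g_L\le n$. ◇

**Claim 3.** *We have $\displaystyle\frac{\kappa}{3\gamma}\sum_{d=\Delta+1}^{L}\frac1d\le16Z+4C$.*

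*Proof of the claim.* Fix $r\ge-L$ and a call $\mathrm{Attack}(m,o)$ with $m\ge r+\Delta$. Call an action *large* if it is a subcall of size at least $g_r/4$, or if it contains a round of length at least $g_r/2$. An action that is not large changes only coordinates with index below $p+g_r$.

Split the actions of the call into blocks by cutting after each large action. Consider a block with at least one direct push. Let $M$ and $M'$ be the values of $x_p-\gamma mp$ just before its first and its last direct push.

Just before the last one, the pointer $p$ is not $r$-flat. So some $j\in[p+g_r,p+2g_r]$ satisfies $x_j-x_p\ge\gamma(r-1)(j-p)$. The pointer only increases, so $x_j$ has not changed since just before the first direct push. At that time, line 1 ensured $x_j-\gamma mj\le M$. Therefore

$$M'=x_p-\gamma mp\le x_j-\gamma mj+\gamma(m-r+1)(j-p)\le M+2\gamma(m-r+1)g_r.$$

Since $\gamma g_r\ge1$, the block has at most $3\gamma(m-r+1)g_r$ direct pushes.

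Let $Y_r$ count the calls of size at least $g_r/4$, and $Y'_r$ the rounds of length at least $g_r/2$. The calls with $m\ge r+\Delta$ have at most $Y_r+Y'_r$ large actions in total. Indeed, among the actions of these calls, a given round belongs to at most one that is a direct push or a subcall of size below $g_r/4$. These calls therefore have at most $2Y_r+Y'_r$ blocks.

Every round $t$ is a direct push of exactly one call, whose first parameter we denote by $m_t$. We obtain

$$\sum_{t:\ m_t\ge r+\Delta}\frac1{3\gamma(m_t-r+1)}\le g_r(2Y_r+Y'_r).$$

Now sum over $r$. On the right, geometric series give $\sum_rg_rY_r\le8Z$ and $\sum_rg_rY'_r\le4C$. On the left, $m_t\ge2$, so for every $t$ the quantity $m_t-r+1$ takes all the values $\Delta+1,\dots,L$. ◇

**Combining the bounds.** We have $\gamma\le16X/(Ln)$ and $\Delta=O(\log L)$. By Claims 2 and 3, a phase has total length

$$C\ge\Omega\Big(\frac{n\kappa}{X}\,L\log L\Big)-n.$$

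Suppose that $\min\{n,b\}$ is large enough. If $k\le b$, play one phase with $\kappa=k$ and $X=2b$. Otherwise play $\lfloor\log(1+k/b)\rfloor$ phases, where phase $u=0,1,\dots$ has $\kappa=2^ub$ and $X=2^{u+1}b$. These phases use at most $k$ rounds, and the bounds $X$ are valid by (1). In both cases the number of stops is at least

$$\Omega\big(n\log N\log\log N\log(1+k/b)\big)-n(1+k/b). \tag{2}$$

A malfunction of $a_1$ in turn $1$ forces $n-1$ stops. Together with Claim 1, this shows that the worst case is $\Omega(n+\frac{nk}b\log N)$, which absorbs the subtracted term in (2). It also covers the last term of $\Phi$ when $\min\{n,b\}$ is bounded by a constant. ∎

## 4 Pause Ahead of Time

The adversary above suggests how a matching protocol should behave. It should keep a profile that is refreshed often near the point under attack and rarely far from it, and it should handle attacks elsewhere recursively. We first build such a profile on a real interval, and then place the agents on it.

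### 4.1 Raising a Monotone Function

Consider a real function on an interval that we may change over time. A *push* of size $u\in(0,1]$ at $z$ demands that the value at $z$ be raised by at least $u$. Its *reach* is the supremum of the distances from $z$ to the points where we change the function in response. Its *cost* is its reach if that exceeds $1$, and $0$ otherwise.

**Theorem 2.** *For every integer $m\ge1$, a deterministic online algorithm serves pushes on a nondecreasing function $f:[0,2^m]\to\mathbb R_{\ge0}$ and maintains a number $h$, initially $0$. Writing $P$ for the total size of the pushes so far, the following hold at all times.*

1. *Neither $h$ nor any value $f(z)$ ever decreases.*
2. *We have $f\le2^{23}m2^m+h$ and $h\le P$.*
3. *The total cost is $O\big(P+(P-h)\log(m+1)\big)$.*

*Proof.*

**Sketch.** Up to a linear term, $f$ is the maximum of a cone and many small tiles, each carrying a recursive copy of the structure. A push near the apex raises the cone. Any other push is handed to a tile. When a tile has grown enough, we bury it by raising the cone and sliding the apex towards it. Thanks to the slide, the cone rises by only a fixed fraction, less than one, of the growth of the tile. The costs at the different depths of the recursion then form a geometric series.

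**The construction of a pile.** Let $W_0=2^{13}$. A *pile* has an integer *order* $m$ and a *weight* $W\ge W_0$, and lives on a closed interval $I$ of length $2^m$. It maintains a *height* $H$ and a function $y$ on $I$, on which it serves pushes.

If $m\le0$, then $y$ is constantly $H$. Initially $H=0$, and a push of size $u$ adds $u$ to $H$, at cost $0$.

Let $m\ge1$. Let $\psi:[0,\infty)\to[0,\infty)$ be continuous, with $\psi(0)=0$ and with slope

- $W+m$ on $[0,1]$,
- $W+m-i$ on $[2^{i-1},2^i]$ for $1\le i\le m+3$, and
- $W-3$ beyond $2^{m+3}$.

It is increasing and concave, hence subadditive. Also, $\psi(2^i)=(W+m-i+1)2^i-1$ for $0\le i\le m$. For each *level* $r\in\{-1,\dots,m\}$, put

$$w_r=W+m-r,\qquad R_r=2^{r-12},\qquad q_r=2w_rR_r.$$

Then $q_r\ge1$, and the definitions give

$$\psi(R_r)\le(w_r+13)R_r\le q_r,\qquad\psi\text{ has slope at least }w_r-3\ge\frac{q_r}{4R_r}\text{ on }[0,2^{r+3}]. \tag{3}$$

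We omit the subscript $r$ when the level is clear.

The pile has an *apex* $p\in I$ and a *cone* $F(z)=H-\psi(|z-p|)$. Initially $p$ is the left end of $I$ and $H=W2^{m+1}$, so that $F\ge0$ on $I$.

To *draw level $r$*, consider the points of $I$ whose distance from its left end is a multiple of $R/128$. For each such point $e$ with $2^{r-1}\le|e-p|\le2^{r+2}$, create a *tile* $T$ on $[e,e+R]$. The tile may protrude from $I$. It carries a new pile of order $r-12$ and weight $W_0$, called a *child*, whose function we denote by $y_T$. The value of the tile is

$$T(z)=F_0(e)+4q-128q\,\frac{z-e}{R}+y_T(z),$$

where $F_0$ is the cone at the time of drawing. The tile is *full* if its child has height at least $100q$.

All levels are drawn when the pile is created, and tiles are never removed. We define $y(z)$ as the maximum of $F(z)$ and the values $T(z)$ of all tiles containing $z$.

**Serving a push.** A push of size $u$ at $z$ is handled as follows.

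1. If $y(z)=F(z)$, add $u$ to $H$. We say that the push *ends* in this pile.
2. Otherwise, take a tile with $T(z)=y(z)$ and pass the push to its child. If the tile becomes full, add $96q$ to $H$ and move $p$ by $48R$ towards $z$. Here $q$ and $R$ belong to the level of the tile.
3. Redraw every level $r$ for which $H$ has grown by at least $q_r$ since that level was last drawn.

A push that reaches a pile of order at most $0$ ends there.

By (3) and subadditivity, $\psi(48R)\le48q$. Hence, if primes denote any later moment,

$$\psi(|p'-p|)\le\tfrac12(H'-H)\qquad\text{and}\qquad\tfrac12(H'-H)\le F'(z)-F(z)\le\tfrac32(H'-H). \tag{4}$$

**Claim 4.** *In every pile, $0\le y\le H$, no value of $y$ ever decreases, and each push raises $y(z)$ by at least its size. If the order is positive, the apex stays in $I$, every full tile lies below the cone, and every tile satisfies*

$$T(z)\le F_0(z)+106q-128q\,\frac{z-e}R. \tag{5}$$

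*A tile of level $r$ that has just become full lies within distance $5\cdot2^r$ of the new apex.*

*Proof of the claim.* We use induction on the order, and then on the number of pushes. Orders $m\le0$ are immediate.

The child of a level-$r$ tile starts with height at most $2W_0R\le q$. The parameters $q_{r'}$ inside that child are at most $W_0R/2^{11}$. So one push raises its height by at most $\max\{1,W_0R\}\le q$. Full tiles lie below the cone and receive no more pushes. Thus the height of the child never exceeds $101q$, and $0\le y_T\le101q$. Since $F_0(e)\le F_0(z)+\psi(R)\le F_0(z)+q$, we obtain (5).

Let $p_0$ and $H_0$ be the apex and height when the tile was drawn. All its points are at distance at least $2047R$ from $p_0$. By (3) and (5), $T\le H_0-2047q/4+106q\le H$. Hence $0\le y\le H$.

Suppose that a push at $z$ fills the tile. Just before that push, $F(z)<T(z)\le F_0(z)+106q$. By (4), $H-H_0<212q$ and $\psi(|p-p_0|)<106q$. By (3), $|p-p_0|<424R$. So the whole tile lies on one side of $p$, at distances between $1600R$ and $5\cdot2^r$.

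Moving $p$ by $48R$ towards $z$ therefore keeps it in $I$ and brings it $48R$ closer to every point of the tile. By (3), the cone rises at those points by at least $96q+12q$. By (5) it now lies above the tile, and by (4) it stays above it.

Finally, neither the cone nor any tile ever decreases. A push raises at $z$, by at least its size, a function that attains the maximum $y(z)$. ◇

**Claim 5.** *Between pushes, a pile of positive order has $y(z)>F(z)$ for all $z\in I$ with $|z-p|\ge1/2$.*

*Proof of the claim.* Choose the level $r$ with $2^r\le|z-p|<2^{r+1}$. Let $p_0,H_0,F_0$ refer to its latest drawing. Then $H-H_0<q$. By (3) and (4), $|p-p_0|<2R$ and $F(z)<F_0(z)+\frac32q$.

Take the grid point $e$ with $z-R/128<e\le z$. Its distance from $p_0$ differs from $|z-p|$ by less than $3R$, so a tile was drawn at $e$. This tile satisfies $T(z)\ge F_0(e)+3q\ge F_0(z)+2q>F(z)$. ◇

Put $S(m,W)=256(W+W_0m)$ for $m\ge1$, and $S(m,W)=0$ for $m\le0$.

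**Claim 6.** *In a pile of order $m$ and weight $W$, the function $y(z)+S(m,W)z$ is nondecreasing in $z$.*

*Proof of the claim.* We use induction on $m$, the case $m\le0$ being clear. Write $S=S(m,W)$. The function $F(z)+Sz$ is nondecreasing because $S\ge W+m$.

The linear part of a level-$r$ tile has slope $-256w_r$, and

$$S-256w_r=256(W_0m-m+r)\ge S(r-12,W_0).$$

By induction, $T(z)+Sz$ is nondecreasing on the tile. By (5), the tile is below the cone at its right end. So the maximum of these functions does not drop where a tile ends. ◇

The *growth* of a pile is its current height minus its initial height.

**Claim 7.** *For a pile of order $m\ge1$ and growth $h$, the total cost is at most the total cost of its children plus $2^{15}h\sum_{r=-1}^m1/w_r$.*

*Proof of the claim.* By Claim 5, a push can change $y$ only in three places: where the pushed child changes, on newly drawn tiles, and within distance $1/2$ of the new apex. Also by Claim 5, a push that ends in this pile is within distance $1/2$ of the apex.

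Suppose that no level is redrawn. If the push ends here, its reach is at most $1$ and its cost is $0$. Otherwise no tile becomes full, since that would redraw its level. Then the cone is unchanged, and the cost is at most that of the child.

Suppose instead that $r$ is the highest level redrawn. If a tile became full, its level is at most $r$. By Claim 4, the pushed point is within $5\cdot2^r$ of the new apex, and so are all changes of the second and third kind. The cost is thus at most that of the child, if any, plus $10\cdot2^r$.

Level $r$ is redrawn at most $h/q_r$ times, and $2^r/q_r=2^{11}/w_r$. Summing over the levels proves the claim. ◇

**The total cost.** Take a root pile of order $m$ and weight $W=W_0m$ on $[0,2^m]$. Let $h$ be its growth, and put $f(z)=y(z)+S(m,W)z$. By Claims 4 and 6, $f$ is nonnegative and nondecreasing, it serves the pushes, and

$$f\le514W_0m2^m+h\le2^{23}m2^m+h.$$

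Let $D$ be the sum of the growths of all other piles, at all depths. The child of a full tile has grown by at least $99q$, and it adds $96q$ to its parent, once. So the growth of any pile is at most the total size of the pushes ending in it, plus $32/33$ times the total growth of its children. Each push ends in exactly one pile. Summing over all piles gives

$$h+D\le P+\tfrac{32}{33}D,\qquad\text{that is,}\qquad D\le33(P-h).$$

In particular, $h\le P$.

At the root, $\sum_r1/w_r\le(m+2)/(W_0m)=O(1)$. In every other pile this sum is harmonic, and it is $O(\log(m+1))$. By Claim 7, the total cost is $O(h+D\log(m+1))$, as required. ∎

### 4.2 From Functions to Timetables

**The PAT protocol.** In the Pause Ahead of Time (PAT) protocol, the dispatcher gives each agent $a$ a real *allowance* $x(a)\ge0$. Let $x_t(a)$ be its value once the malfunctions announced in turn $t$ have been processed, and $x_0(a)$ its initial value. The agents follow one rule:

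> Perform step $\tau$ in the first turn $t$ with $t\ge\tau+x_t(a)$.

To compute the allowances, put $m=\lceil\log(2\min\{n,b\})\rceil$. List the components of $\sigma$ in topological order. Divide $[0,2^m]$ into consecutive intervals, one per component, with length $2^m/n$ for each of its agents. Let $z_a$ be the midpoint of the interval of the component of $a$.

The dispatcher works in phases. A phase has an *offset* $o$ and a *reserve* $\beta$, initially $o=0$ and $\beta=b$. Each phase starts a new copy of the algorithm of Theorem 2 and maintains

$$x(a)=o+\alpha f(z_a),\qquad\text{where }\alpha=\frac{\beta}{2^{23}m2^m}.$$

Malfunctions are processed one at a time. For a malfunction of $a$, the dispatcher does the following.

1. It makes $\lceil1/\alpha\rceil$ pushes of total size $1/\alpha$ at $z_a$.
2. If now $\alpha(P-h)\ge2\beta$, it starts a new phase with offset $o+\beta+\alpha h$ and reserve $2\beta$.

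The quantity $\alpha P$ is the number of malfunctions in the phase, while the bound on the allowances has risen by only $\alpha h$. The second rule reinvests the time saved as a larger reserve.

**Theorem 3.** *Let $\sigma$ be a feasible schedule for $n\ge2$ agents with components of size at most $c$, and let $b\ge1$. For every $k\ge1$, PAT is a $(k,b)$-protocol for $\sigma$ and makes $O(\Phi)$ stops. The dispatcher runs in time polynomial in $k$, $\log b$ and the size of $\sigma$.*

*Proof.* By Theorem 2, within a phase $o\le x(a)\le o+\beta+\alpha h$. So allowances never decrease, even when the phase changes. A malfunction of $a$ raises $x(a)$ by at least $1$. An arc from $a$ to $a'$ implies $z_a\le z_{a'}$, and hence $x(a)\le x(a')$ at all times.

**Feasibility.** If $t\ge\tau+1+x_t(a)$, then $t-1\ge\tau+x_{t-1}(a)$. So each agent performs its steps in order, at most one per turn. If $a$ malfunctions in turn $t$ and its next step is $\tau$, then $t-1<\tau+x_{t-1}(a)$. It follows that $t<\tau+x_t(a)$, and the rule does delay $a$.

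If there is an arc from $a$ to $a'$, then $a$ has always performed at least as many steps as $a'$. Suppose that two agents collide or swap in a turn after which they have performed $\tau$ and $\tau'$ steps. As $\sigma$ is feasible, $\tau\ne\tau'$. Name them $a$ and $a'$ so that $\tau<\tau'$. Then $s_{\tau'}(a')$ equals $s_\tau(a)$ for a collision, or $s_{\tau-1}(a)$ for a swap. Either way there is an arc from $a$ to $a'$, so $\tau\ge\tau'$, a contradiction.

**The makespan.** We claim that $o+\beta$ is at most $b$ plus the number of malfunctions in earlier phases. This holds initially. At a phase change, $o+\beta$ increases by $\alpha h+2\beta\le\alpha P$, which is the number of malfunctions in the phase just ended. Since $h\le P$, all allowances are at most $b+k$. Every agent therefore finishes by turn $\ell+k+b$.

**The number of stops.** If a stop of $a$ begins in a turn $t>1$, then $a$ performed a step in turn $t-1$ but not in turn $t$. This forces $x_t(a)>x_{t-1}(a)$. So, apart from at most $n$ stops in turn $1$, it suffices to count changes of allowances that are caused by a new phase or by a malfunction of another agent.

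Changes within the component of the malfunctioning agent number at most $(c-1)k$. A completed phase with reserve $\beta$ contains at least $2\beta$ malfunctions. Hence the number $U$ of completed phases is at most $\log(1+k/b)$, and new phases cause at most $nU$ changes.

Consider a push at $z_a$ with reach $\rho$. Any other component that it affects has its midpoint within $\rho$ of $z_a$. Its interval does not contain $z_a$, and so lies within $2\rho$ of $z_a$. These components contain at most $4\rho n/2^m$ agents in total.

For a single malfunction, the pushes of reach at most $1$ thus jointly affect at most $2n/b$ agents of other components if $b<n$. They affect none if $b\ge n$, because midpoints are then at least $2$ apart. This contributes $O(nk/b)$ changes overall.

For the remaining pushes, reach equals cost. Consider a phase with $\kappa$ malfunctions, and let $d$ be its final value of $\alpha(P-h)$. By Theorem 2, these pushes cause

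$$\frac{4n}{2^m}\cdot O\Big(\frac{\kappa+d\log(m+1)}\alpha\Big)=O\Big(nm\Big(\frac\kappa\beta+\frac d\beta\log(m+1)\Big)\Big)$$

changes. Over all phases, $\sum\kappa/\beta\le k/b$. Moreover, $d\le\kappa$ and $d\le2\beta+1\le3\beta$, so

$$\sum\frac d\beta\le\min\Big\{\frac kb,\ 3(U+1)\Big\}=O\Big(\log\Big(1+\frac kb\Big)\Big).$$

Since $m=O(\log N)$, the total is $O(\Phi)$.

**The running time.** Drawing a level creates at most $2^{22}$ tiles. Let $J(m)$ bound the number of piles created together with a new pile of order $m$. Then $J(m)=1$ for $m\le0$, and otherwise $J(m)\le1+2^{22}\sum_{r=-1}^mJ(r-12)$. This gives $J(m)=O(4^m)$.

A push redraws levels only along a chain of piles of decreasing order, so it also creates $O(4^m)=O(n^2)$ piles. A malfunction consists of $O(m)$ pushes, because $2^m\le4b$. Thus polynomially many piles are ever created, and all stored numbers are rationals of polynomial length. Each value of $f$ can be computed by one traversal of the piles. ∎

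The proof also bounds the communication. The dispatcher contacts an agent only initially and when its allowance changes, so it sends $O(\Phi+k)$ messages.

We finish with a class of schedules on which the term $(c-1)k$ vanishes.

**Theorem 4.** *Let $\sigma$ be a feasible schedule on a tree in which no agent returns to a vertex that it has left. Then all components of $\sigma$ are singletons.*

*Proof.* Each agent follows a simple path and occupies each of its vertices during one time interval. Two agents that use the same edge cross it in different turns, since otherwise they would collide or swap. The one that crosses first is the earlier visitor of both endpoints. Two intersecting paths in a tree meet in a subpath, so one of the two agents is earlier at all common vertices. The precedence digraph is therefore an orientation of the intersection graph of the paths.

Suppose that it has a directed cycle, and take a shortest one. This cycle has no chord, as a chord in either direction would close a shorter directed cycle. In an intersection graph of subtrees of a tree, every cycle of length at least four has a chord [9]. So the cycle is a triangle. Three pairwise intersecting paths in a tree share a vertex, and the order of the visits to that vertex orients the triangle transitively. This is a contradiction. ∎

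## 5 Conclusion

We determined, up to a constant factor, how many stops a deterministic delay-only protocol needs in the worst case for each amount $b\ge1$ of spare time. When the agents can be ranked consistently with the order in which they visit vertices, spare time proportional to $k$ reduces the worst case from $\Theta(nk)$ stops to $\Theta(n\log N\log\log N)$. When $c$ agents all precede one another, $(c-1)k$ stops can remain unavoidable.

Our constants are large, and a practical version of PAT would need a more economical construction. Three further questions remain. Can the same bound be reached without a dispatcher, using only information stored at the vertices as in [8]? What is the best bound for the agent that stops most often, the analogue of the house numbering problem [6]? Can randomization remove the factor $\log\log N$ when the malfunctions are fixed in advance?
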